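# Recurrence-Time Weights for Marginal Structural Models with Unmeasured Confounding and a Single Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects in a propensity score can remove time-constant confounding from a marginal structural model even when the outcome is measured once, provided the propensity score model is correct. We ask whether that model is needed, or only the stability of the treatment process over time. Without covariates or carryover, stationarity within units is enough. Weighting each unit by the time since it previously had its final treatment identifies the average effect among units that switch, with as few as two periods. The implied bounds on the overall effect are sharp, and they match those for panels with an outcome in every period. We extend the weights to treatment histories and to discrete time-varying confounders with unit-specific Markov dynamics. The estimator fits no model, needs no mixing condition, and is asymptotically at least as precise as weighting by the true propensity scores. If covariate and treatment values recur about every $H$ periods, its mean squared error attains the minimax order $H/N$ for any number of lags $k$, once the panel length is a sufficiently large multiple of $H(k+\log N)$. No estimator can manage with a panel of smaller order.

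## 1 Introduction

Many studies record a treatment repeatedly and an outcome once. Registers track benefits or prescriptions every month, while the outcome comes from a single survey or election. Marginal structural models (MSMs), estimated by inverse probability of treatment weighting (IPTW), are the usual tool for such data (Robins, Hernán and Brumback, 2000). They assume that every confounder is measured, and with one outcome per unit a permanent confounder cannot be differenced away.

Blackwell and Yamauchi (2021) observed that the repeated treatments can supply the adjustment. They add a unit effect to a logit or probit propensity score and prove asymptotic normality when the number of periods $T$ grows in proportion to the number of units $N$. Their argument combines two ingredients: treatment behavior is stable over time, and it follows a known parametric model with scalar heterogeneity. This paper asks what stability delivers without the model.

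Our answer starts from Kac's (1947) theorem, which says that in a stationary ergodic process the mean time between occurrences of an event is the inverse of its probability. A unit's own waiting time can therefore serve as its inverse probability weight. We obtain three sets of results.

First, without covariates, one outcome identifies both potential outcome distributions for every treatment history that contains a switch. This property is lost if even one nonstationary law is added to the model (Proposition 1).

Second, with time-varying confounders and feedback, iterated waiting times give weights whose bias is at most the amount by which their mean falls short of one (Theorem 1). The resulting estimator is asymptotically equivalent to an oracle that knows each unit's dynamics (Theorem 2).

Third, the weights are minimax rate optimal, both when waiting times have heavy tails (Proposition 2) and when the treatment history of interest is long (Theorem 3). The last result also determines the required panel length up to a constant.

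Several literatures come close to these results. Chernozhukov et al. (2013) identify effects for switchers under arbitrary heterogeneity, using an outcome in every period. Altonji and Matzkin (2005) and Arkhangelsky and Imbens (2022) restrict assignment through exchangeability or a known sufficient statistic. Recent corrections for incidental parameters (Bonhomme, Jochmans and Weidner, 2024; Beyhum et al., 2026) and moment conditions that allow feedback (Bonhomme, Dano and Graham, 2025) retain a parametric likelihood. Case-crossover studies use one event and a stable exposure series to estimate a common risk or odds ratio (Maclure, 1991; Vines and Farrington, 2001; Kubota et al., 2021; Shahn, Hernán and Robins, 2023). Kausik et al. (2024) evaluate policies under a permanent confounder with finitely many well-separated types, Markov treatment rules and bounded mixing times. We need none of these conditions. To our knowledge, recurrence times have not previously been used as weights for this problem.

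The construction also borrows several ideas. Assembling a counterfactual path from observed transitions is due to Fonteneau et al. (2013); see also Mandel et al. (2016). Counting how often an observation is used as a match, and reading the count as a density ratio, follows Abadie and Imbens (2006) and Lin, Ding and Han (2023). Our limiting weights are the marginalized importance weights of Liu et al. (2018) and Xie, Ma and Wang (2019). The basic identity is an instance of the mass-transport principle (Lyons and Peres, 2016).

The approach has limitations. Stationarity excludes time trends. With covariates, we also require a finite-valued state that carries the effect of the past on future covariates and the outcome. Blackwell and Yamauchi allow trends and continuous covariates and do not require such a state, so outside their setting without covariates neither set of assumptions contains the other. Our bounds with covariates are valid, but we do not claim that they are sharp. All of our results are theoretical.

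Section 2 describes a motivating design, and Section 3 treats the case without covariates. Section 4 reviews MSMs with fixed effects. Section 5 introduces the general weights, Section 6 derives the required panel length, and Section 7 concludes. Proofs are in the appendices.

## 2 Motivating Application: Benefit Receipt and Political Participation

Suppose monthly records of employment and benefit receipt are linked to one survey of political participation. Employment affects receipt, receipt affects later employment, and both may affect participation. Permanent traits such as health affect all three.

Those traits change more than the overall rate of receipt. One person may have many short spells and another a few long ones, and the chance of leaving a spell may depend on its length in a different way for each. A logit with one intercept per person cannot describe this. It may nevertheless be reasonable to regard each person's process as being in a steady state over a few quiet years. Our method is designed for that situation. It is less suited to election campaigns, which build toward a fixed date.

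## 3 Simple Illustration: Stationary Treatment without Covariates

Units are independent and identically distributed, and we omit the index $i$ when possible. Each has binary treatments $\overline D=(D_1,\dots,D_T)$ with $T\ge2$. Potential outcomes $Y(0),Y(1)\in[0,1]$ depend on the last treatment, and we observe $Y=Y(D_T)$. For an unobserved $\alpha$ of any dimension, assume

$$
Y(d)\perp\!\!\!\perp\overline D\mid\alpha,\qquad (D_1,\dots,D_{T-1})\overset{d}{=}(D_2,\dots,D_T)\ \text{ given }\alpha. \tag{3.1}
$$

Section 3 of Blackwell and Yamauchi (2021) studies the special case in which treatments are independent and identically distributed given $\alpha$.

Define the *recurrence time*

$$
R=\min\{r\ge1: D_{T-r}=D_T\},
$$

with $R=T$ if the final treatment does not appear earlier in the record. A unit that has just entered treatment after five untreated periods has $R=6$. A unit that did not switch in the last period has $R=1$. Call a unit a *switcher* if $\overline D$ is not constant, and let $p_d=\mathbb P(D_1=\dots=D_T=d)$.

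**Proposition 1.** *Assume (3.1).*

*(i) For each $d$ and each Borel set $B$,*

$$
\mathbb E\big[R\,\mathbf 1\{D_T=d,\,Y\in B\}\big]=\mathbb P\big(Y(d)\in B,\ D_t=d\text{ for some }t\big). \tag{3.2}
$$

*No other function of $\overline D$ satisfies (3.2) throughout the model. If switchers have positive probability, then*

$$
\mathbb E[Y(1)-Y(0)\mid\text{switcher}]=\mathbb E[(2D_T-1)RY\mid\text{switcher}].
$$

*(ii) For every nonconstant history $w$ of positive probability, the laws of $Y(0)$ and of $Y(1)$ given $\overline D=w$ are identified.*

*(iii) The identified set for $\mathbb E[Y(1)-Y(0)]$ is $[\tau_R-p_1,\ \tau_R+p_0]$, where $\tau_R=\mathbb E[(2D_T-1)RY]$.*

*(iv) Let $Q$ be any nonstationary law on $\{0,1\}^T$. If the law of $\overline D$ given $\alpha$ may be either stationary or equal to $Q$, then (ii) fails.*

The proof is in Appendix A.1. In a steady state, untreated spells end as often as they begin within every type of unit. Units whose untreated spell has just ended can therefore stand in for those still in one, once they are weighted by the length of the spell.

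The interval in (iii) is the one that Chernozhukov et al. (2013) obtain from $T$ time-homogeneous outcomes. Stationarity of the treatment thus replaces the $T-1$ missing outcomes. By (iv), it is a maximal assignment model for recovering effects history by history.

For a numerical example, take $T=4$. Half of the units repeat the pattern $110$ and have $Y=1$. The rest repeat $10$ and have $Y=0$. Phases are uniform, and treatment has no effect. The unweighted difference in means converges to $6/35$. Normalized weighting by each unit's observed treatment frequency, which would be appropriate under serial independence, gives $6/85$. The recurrence weights have mean one for each treatment within each type, so they give $0$.

## 4 Review of Marginal Structural Models with Fixed Effects

Let $X_t$ be a covariate measured before $D_t$, and fix $0\le k<T$. For $\mathbf d=(d_0,\dots,d_k)$, let $Y(\mathbf d)$ be the outcome when $D_{T-k},\dots,D_T$ are set to $\mathbf d$ and earlier treatments keep their natural values. An MSM specifies

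$$
\theta(\mathbf d)=\mathbb E[Y(\mathbf d)]=\phi(\mathbf d)^\top\gamma_0 .
$$

We use linear MSMs. They include the saturated model, from which smooth nonlinear summaries follow by the delta method.

Let $\pi_t=\mathbb P(D_t=1\mid X_1,\dots,X_t,D_1,\dots,D_{t-1},\alpha)$. The IPTW weight for $\mathbf d$ is

$$
W^{\mathrm{IPTW}}(\mathbf d)=\prod_{j=0}^k\frac{\mathbf 1\{D_{T-k+j}=d_j\}}{\pi_{T-k+j}^{d_j}(1-\pi_{T-k+j})^{1-d_j}} .
$$

Given any weights $W_i(\mathbf d)$, one estimates $\gamma_0$ by solving

$$
\frac1N\sum_{i=1}^N\sum_{\mathbf d}W_i(\mathbf d)\,h(\mathbf d)\{Y_i-\phi(\mathbf d)^\top\widehat\gamma\}=0. \tag{4.1}
$$

The function $h$ is chosen by the analyst and may include a stabilizing factor. We assume that $G=\sum_{\mathbf d}h(\mathbf d)\phi(\mathbf d)^\top$ is nonsingular.

Blackwell and Yamauchi (2021) estimate $\pi_t$ by fixed-effects logit or probit. For fixed $k$, under strong mixing and with $T$ proportional to $N$, they obtain the same asymptotic variance $V^{\mathrm{IPTW}}$ as with the true weights. We keep (4.1) and change the weights.

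## 5 Recurrence-Time Estimators

### 5.1 Setting and Assumptions

Write $Z_t=(X_t,D_t)$, where $X_t$ takes values in a finite set $\mathcal X$. It is convenient to define the process for all integers $t$, although only $Z_1,\dots,Z_T$ and $Y\in[0,1]$ are observed. Let $\mathcal F_t=\sigma(\alpha,Z_s:s\le t)$.

**Assumption 1 (Unit-specific dynamics).** *For unknown functions $f$ and $f_Y$,*

$$
X_{t+1}=f(Z_t,\alpha,\varepsilon_{t+1}),\qquad Y=f_Y(Z_T,\alpha,\eta).
$$

*The $\varepsilon_t$ have a common distribution. Each $\varepsilon_{t+1}$ is independent of $(\alpha,(Z_s,\varepsilon_s)_{s\le t})$, and $\eta$ is independent of $(\alpha,(Z_s,\varepsilon_s)_{s\le T})$. The potential outcome $Y(\mathbf d)$ results from substituting $\mathbf d$ for the last $k+1$ treatments in these equations.*

This combines sequential ignorability given $\alpha$ with the requirement that $X_t$ is a state variable. The state may contain lagged treatments and covariates, so lagged direct effects are allowed. The confounder may interact with everything.

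**Assumption 2 (Unit-specific stationarity).** *Given $\alpha$, the process $(Z_t)$ is strictly stationary.*

There is no other restriction on treatment. It may depend on $\alpha$, on the entire past, and on unobserved time-varying causes that do not enter $f$ or $f_Y$.

Given $\alpha$, let $\nu_\alpha$ be the law of $X_t$, let $K_\alpha(x'\mid x,d)$ be the transition probability, and let $m_\alpha(x,d)$ be the mean outcome. Under the intervention $\mathbf d$, the final state has law

$$
\nu_\alpha^{\mathbf d}(x_k)=\sum_{x_0,\dots,x_{k-1}}\nu_\alpha(x_0)\prod_{j=1}^kK_\alpha(x_j\mid x_{j-1},d_{j-1}),
$$

and so

$$
\theta(\mathbf d)=\mathbb E\sum_x\nu_\alpha^{\mathbf d}(x)\,m_\alpha(x,d_k). \tag{5.1}
$$

This formula cannot be estimated unit by unit, because each unit supplies one noisy value of $m_\alpha$ at one point.

For large-sample results we need a counterpart of positivity. Call a pair $(x,d)$ *relevant* for a unit if $\nu_\alpha(x)>0$. Let $\kappa(b)$ be the probability that some relevant pair is missing from $Z_1,\dots,Z_b$, with $\kappa(0)=1$.

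**Assumption 3 (Recurrence).** *Given $\alpha$, the process $(Z_t)$ is ergodic. Moreover, $\sum_b\kappa(b)<\infty$.*

The sum is the population mean of the time needed to see every relevant pair. Propensity scores may equal zero or one, and the process may be periodic.

### 5.2 Proposed Method

The method *replays* $\mathbf d$ within a unit's own record. A replay that starts in period $s$ notes the state $X_s$ and waits until the unit is in that state and receives $d_0$. It notes the state that follows, waits until the unit is in that state and receives $d_1$, and continues in this way. Formally, set $\sigma_0=s$ and

$$
\rho_j=\min\{t\ge\sigma_j: Z_t=(X_{\sigma_j},d_j)\},\qquad\sigma_{j+1}=\rho_j+1,\qquad j=0,\dots,k .
$$

Let $e_1(s)=\rho_k$, and let $e_2(s)<e_3(s)<\cdots$ be the later periods in which $Z_t=Z_{\rho_k}$. If a search never ends, that time and all later ones are infinite.

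Choose a number of matches $M\ge1$. The estimator has two steps.

1. Start a replay in every period, and count those that end in the period when the outcome is measured:

$$
W(\mathbf d)=\frac1M\sum_{l=1}^M\sum_{s=1}^T\mathbf 1\{e_l(s)=T\}. \tag{5.2}
$$

2. Solve (4.1) with these weights.

Each weight depends only on that unit's $Z_1,\dots,Z_T$. With no covariates, $k=0$ and $M=1$, it equals $R\,\mathbf 1\{D_T=d_0\}$. Write $L_l=e_l(0)$ for the duration of a replay.

**Theorem 1.** *Under Assumptions 1 and 2, for every $T$, $M$ and $\mathbf d$, the weight $W=W(\mathbf d)$ satisfies*

$$
\mathbb E[WY]\le\theta(\mathbf d)\le\mathbb E[WY]+\delta,\qquad\text{where}\quad\delta=1-\mathbb E[W]=\frac1M\sum_{l=1}^M\mathbb P(L_l\ge T), \tag{5.3}
$$

*and*

$$
\mathbb E[W^2]\le\frac1{M^2}\sum_{l=1}^M\mathbb E\big[(2L_l+1)\mathbf 1\{L_l<T\}\big]. \tag{5.4}
$$

The proof is in Appendix A.2. There is no incidental parameter bias of order $1/T$. The only bias comes from replays too long to fit in the record, and their share $\delta$ can be estimated by averaging the weights. When every replay fits, identification is exact at finite $T$.

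As $M$ grows, the weights approach the oracle weights

$$
w^*(\mathbf d)=\mathbf 1\{D_T=d_k\}\,\frac{\nu_\alpha^{\mathbf d}(X_T)}{P_\alpha(Z_T)},\qquad P_\alpha(z)=\mathbb P(Z_t=z\mid\alpha).
$$

Define $U=\sum_{\mathbf d}w^*(\mathbf d)h(\mathbf d)\{Y-\theta(\mathbf d)\}$.

**Theorem 2.** *Suppose that the MSM and Assumptions 1–3 hold, with $k$ and the data-generating process fixed. Let $N,T,M\to\infty$ so that $\sqrt N\delta\to0$ for every $\mathbf d$. Then*

$$
\sqrt N(\widehat\gamma-\gamma_0)=G^{-1}\frac1{\sqrt N}\sum_{i=1}^NU_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,V),\qquad V=G^{-1}\mathbb E[UU^\top]G^{-\top}.
$$

*The sandwich estimator that treats the weights as known, clustered by unit, is consistent for $V$. If the $\pi_t$ are bounded away from zero and one, then $V^{\mathrm{IPTW}}-V$ is positive semidefinite.*

The proof is in Appendix A.3. Lemma 2 gives

$$
\delta\le(k+M)\,\kappa\big(\lfloor T/(k+M)\rfloor\big).
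$$

A decreasing summable sequence satisfies $b\kappa(b)\to0$. The rate condition therefore holds for sufficiently slowly growing $M$ whenever $N=O(T^2)$. If $\kappa(b)=O(b^{-a})$ with $a>1$, then $N=o(T^{2a})$ suffices. If $\kappa$ decays geometrically, then $T/\log N\to\infty$ suffices.

### 5.3 Trimming by Shortening the Record

Long spells produce large weights. A natural way to trim is to start replays only in the last $T'$ periods, which caps the weight at $T'$. Theorem 1 then holds with $T'$ in place of $T$, so the bound on the trimming bias remains estimable. This rule is rate optimal.

**Proposition 2.** *Fix $\mathbf d$, $A\ge1$ and $a>0$ with $a\ne1$. Consider all models satisfying Assumptions 1 and 2 with $\kappa(b)\le Ab^{-a}$ for $b\ge1$. For $N,T\ge2$, the minimax mean squared error for $\theta(\mathbf d)$ is bounded above and below by constant multiples of*

$$
T^{-2a}+N^{-\min\{1,\ 2a/(1+a)\}},
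$$

*with constants depending only on $(k,a,A)$. The rate is attained by $N^{-1}\sum_iW_iY_i$ with $M=1$ and $T'=\min\{T,\lceil N^{1/(1+a)}\rceil\}$.*

The proof is in Appendix A.4. In particular, neither the boundary $a=1$ in Assumption 3 nor the exponent in $N=o(T^{2a})$ can be improved.

## 6 The Required Length of the Panel

Inverse probability weights deteriorate quickly as lags are added. Even with fair-coin treatments, their second moment is $2^{k+1}$. We now let $k$ be arbitrary and measure the difficulty of the problem by a recurrence scale $H$.

**Assumption 4 (Uniform recurrence).** *For every $t$ and every relevant pair $z$,*

$$
\mathbb P\big(z\in\{Z_{t+1},\dots,Z_{t+H}\}\mid\mathcal F_t\big)\ge\tfrac12 .
$$

Take $|\mathcal X|\ge2$. Let $\mathcal R(N,T,k,H)$ be the minimax mean squared error for the sustained-treatment mean $\theta(1,\dots,1)$, over all models satisfying Assumptions 1, 2 and 4.

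**Theorem 3.** *Let $H$ be an integer with $3\le H\le N$.*

*(i) For all $T$ and $k$, $\mathcal R\ge H/(128N)$.*

*(ii) If $T\ge10H(k+1+\log N)$, then $\mathcal R\le13H/N$. The estimator $N^{-1}\sum_iW_i(\mathbf d)Y_i$ with $M=k+1$ achieves this bound, and does so for every history $\mathbf d$.*

*(iii) For each $\epsilon\in(0,1)$ there are $c>0$ and $N_0$, depending only on $\epsilon$, with the following property. If $N\ge N_0$ and $T\le cH(k+1+\log N)$, then $\mathcal R\ge N^{-\epsilon}$.*

The proof is in Appendix A.5. For $H\le\sqrt N$, say, the theorem places the threshold at $T\asymp H(k+\log N)$. Above it, the order of the error does not depend on $k$ or on the dimension of $\alpha$. For fixed $H$, the intervention can cover a fixed fraction of the entire panel. Below the threshold, no estimator comes close to the parametric rate.

The proof of (iii) remains valid when the outcome is recorded in every period, so having only one outcome does not raise the threshold. Note, however, that $H$ depends on the choice of state. Adding many lags to $X_t$ can make it exponentially large.

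## 7 Conclusion

Repeated treatments can remove time-constant confounding from a single outcome without a propensity score model. Under stationarity, waiting times supply the weights, and the mean weight bounds the remaining bias. The method gives sharp bounds without covariates and optimal rates with discrete time-varying confounders. Two questions remain open: the sharp finite-$T$ bounds under feedback, and how far the method extends to continuous states or common time trends.

## Appendix A: Proofs

### A.1 Stationary Treatment without Covariates

*Proof of Proposition 1.* Fix $d$ and $B$, and put $c=1-d$. Write $c^j$ for the word consisting of $j$ copies of $c$. For a binary word $v$ of length at most $T$, let

$$
\mu(v)=\mathbb P\big(Y(d)\in B,\ (D_{t+1},\dots,D_{t+|v|})=v\big).
$$

Conditioning on $\alpha$ and using (3.1) shows that $\mu(v)$ does not depend on the position $t$. If $v$ ends in $d$, we may place it at the end of the record, where $Y(d)=Y$. Hence $\mu(v)$ is identified for every such word.

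**The identity in (i).** Split on the first occurrence of $d$, and then move each word to the end:

$$
\mathbb P\big(Y(d)\in B,\ D_t=d\text{ for some }t\big)=\sum_{j=0}^{T-1}\mu(c^jd)=\sum_{j=0}^{T-1}\mathbb P(Y\in B,\ D_T=d,\ R>j).
$$

This is (3.2). Units that always receive $d$ have $R=1$ and contribute equally to both sides. Removing them gives the formula for switchers.

**Part (ii).** Any history containing $d$ has the form $vc^j$ with $v$ ending in $d$. Splitting on the next occurrence of $d$ after $v$ gives

$$
\mu(vc^j)=\mu(v)-\sum_{l=0}^{j-1}\mu(vc^ld). \tag{A.1}
$$

Every word on the right ends in $d$, so the left side is identified.

**Part (iii).** By (3.2),

$$
\mathbb E[Y(1)-Y(0)]=\tau_R+\mathbb E[Y(1)\mathbf 1\{\overline D=0^T\}]-\mathbb E[Y(0)\mathbf 1\{\overline D=1^T\}],
$$

which lies in the stated interval.

For sharpness, enlarge $\alpha$ to record whether the unit is never treated, always treated or a switcher. Point masses on constant words are stationary. Subtracting them from a stationary law and renormalizing leaves a stationary law. The added variable is a function of $\overline D$, so conditional independence is also preserved, and (3.1) still holds. We may now set $Y(1)$ for the never treated and $Y(0)$ for the always treated to any constants in $[0,1]$. This leaves the observed law unchanged and attains every point of the interval.

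**Uniqueness in (i).** Let $\mathcal C$ be the space of signed measures on $\{0,1\}^T$ whose marginals on the first and last $T-1$ coordinates agree. It is defined by $2^{T-1}$ linear equations whose sum is trivial, so $\dim\mathcal C\ge2^{T-1}+1$.

Equation (A.1) holds for every element of $\mathcal C$. An element is therefore determined by its values on $0^T$ and on the $2^{T-1}$ words ending in $1$. By the dimension count, *these values can be prescribed arbitrarily*.

Let $\Lambda$ be the uniform law. Adding a large multiple of $\Lambda$ makes any element of $\mathcal C$ positive, so stationary probability laws span $\mathcal C$. Suppose another weight $R'$ satisfies (3.2). Taking $B=[0,1]$ shows that $(R-R')\mathbf 1\{D_T=1\}$ integrates to zero against all of $\mathcal C$, and so vanishes. The case $D_T=0$ is symmetric.

**Part (iv).** Choose $C\in\mathcal C$ that agrees with $Q$ on $0^T$ and on all words ending in $1$. Since $Q\notin\mathcal C$, we have $Q(w)\ne C(w)$ for some $w$, which must be nonconstant. Choose $\lambda>0$ with $C+\lambda\Lambda>0$.

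Form a population of three types, with joint probabilities of type and history proportional to $Q$, $\lambda\Lambda$ and $C+\lambda\Lambda$. Set $Y(0)=0$. In one model let $Y(1)$ indicate the first two types, and in another let it indicate the third. The measures $Q+\lambda\Lambda$ and $C+\lambda\Lambda$ agree on words ending in $1$, so the observed laws are equal. They differ at $w$, so the laws of $Y(1)$ given $\overline D=w$ differ. ∎

### A.2 Identification with Feedback

*Proof of Theorem 1.* For later use, allow the starting periods $T-T'<s\le T$, for any $T'\in\{1,2,\dots,\infty\}$. The theorem is the case $T'=T$.

The replay commutes with time shifts. By conditional stationarity,

$$
\begin{aligned}
q_\alpha(x):=\mathbb E[W\mathbf 1\{X_T=x\}\mid\alpha]
&=\frac1M\sum_{l=1}^M\sum_{0\le u<T'}\mathbb P(e_l(T-u)=T,\ X_T=x\mid\alpha)\\
&=\frac1M\sum_{l=1}^M\sum_{0\le u<T'}\mathbb P(L_l=u,\ X_u=x\mid\alpha).
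\end{aligned}
$$

When $L_l$ is finite, $X_{L_l}=X_{L_1}$. Lemma 1 therefore gives

$$
q_\alpha(x)\le\nu_\alpha^{\mathbf d}(x). \tag{A.2}
$$

Summing the expression for $q_\alpha$ over $x$ and averaging over $\alpha$ gives $\mathbb E[W]=M^{-1}\sum_l\mathbb P(L_l<T')$.

The weight is $\mathcal F_T$-measurable and vanishes unless $D_T=d_k$. Also $\mathbb E[Y\mid\mathcal F_T]=m_\alpha(Z_T)$. With (5.1), this yields

$$
\theta(\mathbf d)-\mathbb E[WY]=\mathbb E\sum_x\{\nu_\alpha^{\mathbf d}(x)-q_\alpha(x)\}\,m_\alpha(x,d_k).
$$

By (A.2) and $0\le m_\alpha\le1$, the right side lies in $[0,1-\mathbb E W]$. This proves (5.3).

For (5.4), let $a_s=M^{-1}\sum_l\mathbf 1\{e_l(s)=T\}$. The finite $e_l(s)$ are distinct, so $a_s\le1/M$. Hence

$$
W^2=\sum_sa_s\Big(a_s+2\sum_{s<s'\le T}a_{s'}\Big)\le\frac1M\sum_sa_s\{1+2(T-s)\}.
$$

Take expectations, using $\mathbb E[a_s]=M^{-1}\sum_l\mathbb P(L_l=T-s)$. ∎

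### A.3 Marginal Structural Models

*Proof of Theorem 2.*

**Convergence of the weights.** Fix $\mathbf d$. By stationarity, we may relabel the final period as $0$ and define the weights for all $(T,M)$ on one probability space. Let $J_t=\#\{s\le t:e_1(s)=t\}$.

Assumption 3 and Lemma 2(i) give $\mathbb E L_1<\infty$. Apply Appendix A.2 with $M=1$ and $T'=\infty$ to obtain $\mathbb E J_0=1$ and $\mathbb E J_0^2<\infty$. Since $\mathbb E J_0=1$, inequality (A.2) holds with equality almost surely. Thus

$$
\mathbb E[J_0\mid Z_0,\alpha]=w^*. \tag{A.3}
$$

Let $0=r_1>r_2>\cdots$ be the nonpositive times at which $Z_t=Z_0$. There are infinitely many, by Poincaré recurrence. We have $e_l(s)=0$ exactly when $e_1(s)=r_l$. The weight with no restriction on starting periods is therefore

$$
\widetilde W_M=\frac1M\sum_{l=1}^MJ_{r_l}=\frac1M\sum_{l=0}^{M-1}J_0\circ S^l,
$$

where $S$ moves the time origin to $r_2$.

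On each event $\{Z_0=z\}$, the map $S$ is the first-return map of the backward shift. The first-return map of an invertible ergodic probability-preserving transformation to a set of positive probability preserves the conditional law on that set and is ergodic for it (Petersen, 1983, Chapter 2). Apply this given $\alpha$. Birkhoff's theorem and (A.3) show that $\widetilde W_M\to w^*$ almost surely. The map $S$ also preserves the joint law of $\alpha$ and the process, so the mean ergodic theorem gives convergence in $L^2$.

Now $0\le W\le\widetilde W_M$ and $\mathbb E[\widetilde W_M-W]=\delta\to0$. The variables $\widetilde W_M^2$ are uniformly integrable. It follows that

$$
\mathbb E(W-w^*)^2\to0. \tag{A.4}
$$

**Asymptotic expansion.** Put

$$
\widetilde U_i=\sum_{\mathbf d}W_i(\mathbf d)h(\mathbf d)\{Y_i-\theta(\mathbf d)\},\qquad\widehat G=\frac1N\sum_i\sum_{\mathbf d}W_i(\mathbf d)h(\mathbf d)\phi(\mathbf d)^\top.
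$$

The weights have bounded second moments and means tending to one, so $\widehat G\to G$ in probability. With probability tending to one, $\widehat\gamma-\gamma_0=\widehat G^{-1}N^{-1}\sum_i\widetilde U_i$.

Equality in (A.2) for $J_0$, together with (5.1), gives $\mathbb E U=0$. Theorem 1 gives $|\mathbb E[W(Y-\theta)]|\le\delta$. Hence the mean of $N^{-1/2}\sum_i(\widetilde U_i-U_i)$ tends to zero. Its variance tends to zero by (A.4). The law of $U$ does not depend on $T$, so the ordinary central limit theorem gives the stated limit.

**Variance estimation.** Let $\widehat U_i$ be $\widetilde U_i$ with $\phi(\mathbf d)^\top\widehat\gamma$ in place of $\theta(\mathbf d)$. By (A.4) and the consistency of $\widehat\gamma$, we have $N^{-1}\sum_i\|\widehat U_i-U_i\|^2\to0$ in probability. The Cauchy–Schwarz inequality then gives $N^{-1}\sum_i\widehat U_i\widehat U_i^\top\to\mathbb E[UU^\top]$ in probability.

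**Comparison with IPTW.** Iterated expectations cancel the treatment probabilities and give

$$
\mathbb E[W^{\mathrm{IPTW}}(\mathbf d)\mathbf 1\{X_T=x\}\mid\alpha]=\nu_\alpha^{\mathbf d}(x).
$$

Since $\eta$ is independent of $\mathcal F_T$, it follows that $\mathbb E[W^{\mathrm{IPTW}}(\mathbf d)\mid Z_T,\alpha,\eta]=w^*(\mathbf d)$. The outcome is a function of $(Z_T,\alpha,\eta)$. Thus $U$ is a conditional expectation of the IPTW estimating function, and its covariance matrix is no larger. Both estimators have the same matrix $G$. ∎

### A.4 Heavy-Tailed Waiting Times

*Proof of Proposition 2.*

**Upper bound.** Lemma 2(i) gives $\mathbb P(L_1\ge t)\le Ct^{-a}$ for $t\ge1$. By Appendix A.2, the mean squared error is at most

$$
C^2T'^{-2a}+\frac1N\Big(1+2C\sum_{t=1}^{T'}t^{-a}\Big).
$$

The sum is bounded if $a>1$ and is $O(T'^{1-a})$ if $a<1$. Substituting the stated $T'$ gives the rate.

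**Lower bound.** Relabel treatments so that $d_k=1$. Take $X_t$ constant and $Y(0)=0$. Say that a unit has *period $n$* if it is treated exactly once every $n$ periods, with uniform phase. Set

$$
n=\min\{T,\lceil(2N)^{1/(1+a)}\rceil\}\ge2,\qquad\zeta=(2n)^{-a}/3 .
$$

Form three groups, with shares $\zeta$, $2\zeta$ and $1-3\zeta$ and periods $n$, $2n$ and $2$. Then $\kappa(b)\le3\zeta\le b^{-a}$ for $2\le b<2n$, and $\kappa(b)=0$ for $b\ge2n$. The tail condition therefore holds.

In one model let $Y(1)$ indicate the first group, and in another let it indicate the second. The targets differ by $\zeta$.

If $n=T$, the event $Y=1$ occurs only with the history $0^{T-1}1$ and has probability $\zeta/n$ in both models. The observed laws are then identical. Otherwise $n^{1+a}\ge2N$. Coupling the groups and treatments, the data for a unit differ with probability $2\zeta/n$. The total variation distance between the samples is then at most $2N\zeta/n\le1/2$.

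In either case, Lemma 3 gives the lower bound $\zeta^2/8$, which has the order of $T^{-2a}+N^{-2a/(1+a)}$. The lower bound of order $1/N$ follows from the construction for Theorem 3(i) below, with $H=2$. ∎

### A.5 The Required Length of the Panel

*Proof of Theorem 3.*

**Part (i).** Take $X_t$ constant and give every unit period $H$. Assumption 4 holds. Set $Y(0)=0$, and let $Y(1)$ be Bernoulli with mean $1/2$ or $1/2+\Delta$, where $\Delta=\frac14\sqrt{H/N}$. A unit is treated at time $T$ with probability $1/H$. The Kullback–Leibler divergence between the samples is therefore at most $4N\Delta^2/H=1/4$. Pinsker's inequality and Lemma 3 give $\mathcal R\ge\Delta^2/8=H/(128N)$.

**Part (ii).** With $M=k+1$, inequality (5.4) and Lemma 2(ii) give

$$
\mathbb E W^2\le\frac{6H(k+M)}M\le12H,\qquad\delta\le4^{k+1}(3/4)^{5(k+1+\log N)}\le\frac1N,
$$

where we used $(3/4)^5<1/4$. The mean squared error is at most $12H/N+N^{-2}\le13H/N$.

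**Part (iii).** We use two moment-matching constructions, in the manner of Lepski, Nemirovski and Spokoiny (1999). The first is related to extrapolation for unseen species (Orlitsky, Suresh and Wu, 2016).

Let $S_r$ be a sum of $r$ independent uniform variables on $[0,1]$. Repeated use of the fundamental theorem of calculus gives, for smooth $F$,

$$
\sum_{j=0}^r(-1)^j\binom rjF(x+ju)=(-u)^r\,\mathbb E\,F^{(r)}(x+uS_r). \tag{A.5}
$$

Put $n=\lceil T/H\rceil$ and $r=\lceil\log(2N)/\log(1/(4c))\rceil$. Choose $c<1/4$ small and then $N_0$ large, so that for $N\ge N_0$,

$$
\max\{r,\ 3c\log N\}\le(\epsilon/6)\log N,\qquad c\log N\ge2 .
$$

Since $n\le c(k+1+\log N)+1$, we have $n\le4ck$ when $k\ge\log N$, and $n\le3c\log N$ otherwise.

*Case $k\ge\log N$.* Let $X_t\in\{0,1\}$, $\alpha=p\in[0,1]$ and $Y=X_T$. Give every unit period $H$. After an untreated period, $X_{t+1}$ is a fresh fair coin. After a treated period, $X_{t+1}=X_t(1-B_t)$, where the $B_t$ are independent Bernoulli($p$) variables.

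Assumptions 1 and 2 hold. Because $H\ge3$, any $H$ consecutive periods contain a treated period and an untreated period that each follow an untreated period. The state in those periods is a fresh coin, so Assumption 4 holds.

Given $p$, the state equals one with probability $\frac12(1-p/H)$. The conditional target is therefore

$$
F(p)=\tfrac12(1-p/H)(1-p)^k=\tfrac12(1-1/H)(1-p)^k+\tfrac1{2H}(1-p)^{k+1}.
$$

Note that $1\le r\le k$. Consider two distributions for $p$, which put mass $2^{1-r}\binom rj$ on $j/k$ for even $j\le r$ and for odd $j\le r$, respectively. The $r$th derivatives of the two terms of $F$ have the same sign. By (A.5), the targets differ by

$$
\Delta\ge\frac{2^{1-r}}3\prod_{j=0}^{r-1}\Big(1-\frac jk\Big)\;\mathbb E\Big(1-\frac{S_r}k\Big)^{k-r}.
$$

The product is at least $r!/r^r\ge e^{-r}$. By Jensen's inequality, the expectation is at least $(1-r/(2k))^k\ge e^{-r}$. Thus $\Delta\ge\frac12\,15^{-r}$.

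A unit's data are a function of its phase, its fair coins, and the $B_t$ at treated times in $\{0,\dots,T-1\}$. There are at most $n$ such times, and only the $B_t$ have a law that depends on $p$. Let $P_p$ be the mass function of $n$ independent Bernoulli($p$) variables. Each factor of $P_p$ is linear in $p$ with slope $\pm1$. The product rule gives

$$
\sum_{b\in\{0,1\}^n}|\partial_p^rP_p(b)|\le(2n)^r.
$$

By (A.5), the total variation distance for one unit is at most

$$
\tfrac12\,2^{1-r}k^{-r}(2n)^r=(n/k)^r\le(4c)^r\le\frac1{2N}.
$$

For $N$ units it is at most $1/2$. Lemma 3 gives $\mathcal R\ge15^{-2r}/32$.

*Case $k<\log N$.* Take $X_t$ constant, $\alpha=(\pi,y)$ with $y\in\{0,1\}$, and $Y=yD_T$. Treatment is offered once every $H$ periods, with uniform phase. Each offer is accepted independently with probability $\pi$, and the unit is otherwise untreated.

Let $\pi$ equal $u_j=\frac12+\frac j{2n}$ with probability $2^{-n}\binom nj$, for $j=0,\dots,n$. Assumptions 1 and 2 hold, and Assumption 4 holds because $\pi\ge1/2$. Define two models by

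$$
\mathbb P(y=1\mid\pi=u_j)=\frac12\pm\frac{(-1)^j}{4u_j}.
$$

They have the same law of treatments. Let $w$ be a history with at least one treatment. The record contains at most $n$ offers, so $\mathbb P(\overline D=w\mid\pi)/\pi$ is a polynomial in $\pi$ of degree at most $n-1$. By (A.5), $\mathbb P(y=1,\overline D=w)$ is the same in both models. The observed laws therefore coincide.

The target is $\mathbb E y$. Applying (A.5) to $F(x)=1/x$ shows that the targets differ by

$$
\Delta=\frac{2^{-n}}2\Big|\sum_{j=0}^n\frac{(-1)^j}{u_j}\binom nj\Big|\ge\frac{2^{-n}}2\,\frac{n!}{(2n)^n}\ge\frac12(4e)^{-n}\ge\frac12\,15^{-n}.
$$

Lemma 3 gives $\mathcal R\ge15^{-2n}/32$.

In both cases $\mathcal R\ge N^{-(\epsilon/3)\log15}/32$. Since $\log15<3$, this is at least $N^{-\epsilon}$ after enlarging $N_0$.

Finally, suppose outcomes are recorded in every period. They equal $X_t$ in the first construction and $yD_t$ in the second. Both comparisons of observed laws remain valid. ∎

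## Appendix B: Supporting Lemmas

### B.1 Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, for every $x$,*

$$
\mathbb P(L_1<\infty,\ X_{L_1}=x\mid\alpha)\le\nu_\alpha^{\mathbf d}(x).
$$

**Lemma 2.** *Let $l,t\ge1$ be integers.*

*(i) Under Assumption 2, $\mathbb P(L_l\ge t)\le(k+l)\,\kappa(\lfloor t/(k+l)\rfloor)$.*

*(ii) Under Assumptions 2 and 4, $\mathbb E[L_l+1]\le3H(k+l)$ and $\mathbb P(L_l\ge t)\le2^{k+l}(3/4)^{t/(2H)}$.*

The next lemma is Le Cam's two-point bound.

**Lemma 3.** *Suppose two models have targets that differ by $\Delta$ and sample laws within total variation distance $1/2$. Then every estimator has mean squared error at least $\Delta^2/8$ in one of them.*

### B.2 Proof of Lemmas

*Proof of Lemma 1.* Start the replay at $0$, and fix $x_0,\dots,x_k$. Let

$$
E_j=\{\rho_j<\infty,\ X_{\sigma_0}=x_0,\dots,X_{\sigma_j}=x_j\}.
$$

Then $\mathbb P(E_0\mid\alpha)\le\nu_\alpha(x_0)$. The event $E_j\cap\{\rho_j=t\}$ belongs to $\mathcal F_t$, and on it $Z_t=(x_j,d_j)$. Assumption 1 gives $\mathbb P(X_{t+1}=x'\mid\mathcal F_t)=K_\alpha(x'\mid Z_t)$. Summing over $t$,

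$$
\mathbb P(E_{j+1}\mid\alpha)\le\mathbb P(E_j,\ X_{\rho_j+1}=x_{j+1}\mid\alpha)=\mathbb P(E_j\mid\alpha)\,K_\alpha(x_{j+1}\mid x_j,d_j).
$$

Iterate this inequality and sum over $x_0,\dots,x_{k-1}$. The claim follows because $X_{L_1}=X_{\sigma_k}$ when $L_1$ is finite. ∎

*Proof of Lemma 2.* Reaching $L_l$ takes $k+l$ successive searches. Almost surely, each is for a relevant pair.

(i) Put $b=\lfloor t/(k+l)\rfloor$. The claim is trivial if $b=0$. Otherwise, divide $\{0,\dots,(k+l)b-1\}$ into $k+l$ consecutive blocks of length $b$. Suppose every block contains every relevant pair. By induction, the $j$th search then ends no later than the end of block $j$, so $L_l<t$. Stationarity and a union bound give the result.

(ii) Each search is timed from a stopping time, either some $\sigma_j$ or the previous match, at which its target is known. Let $\omega_j$ be the length of the $j$th search, and put $\Gamma_j=\max\{1,\lceil\omega_j/H\rceil\}$.

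Assumption 4 extends to finite stopping times by summing over their values. Conditional on the past at the start of the search, we therefore have $\mathbb P(\Gamma_j>g)\le2^{-g}$ for every integer $g\ge0$. In particular, all searches end. The conditional mean of $\Gamma_j$ is at most $2$, and that of $(4/3)^{\Gamma_j}$ is at most $\sum_{g\ge1}(2/3)^g=2$. Moreover,

$$
L_l+1=k+1+\sum_{j=1}^{k+l}\omega_j\le\sum_{j=1}^{k+l}(1+H\Gamma_j)\le2H\sum_{j=1}^{k+l}\Gamma_j .
$$

The first inequality gives the bound on the mean. Successive conditioning gives $\mathbb E(4/3)^{\sum_j\Gamma_j}\le2^{k+l}$, and Markov's inequality gives the tail bound. ∎

*Proof of Lemma 3.* Let $\theta_0,\theta_1$ be the targets, and let $f_0,f_1$ be the sample densities with respect to a common measure. Every estimator satisfies $(\widehat\theta-\theta_0)^2+(\widehat\theta-\theta_1)^2\ge\Delta^2/2$. The average of its two risks is therefore at least

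$$
\frac{\Delta^2}4\int\min(f_0,f_1)\ge\frac{\Delta^2}8 .
$$

∎
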